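# An All-or-Nothing Law for Deterministic Robust Aggregation by Weighted Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Pillutla, Kakade and Harchaoui make federated learning robust by calling a secure averaging oracle a few times and reweighting the devices between calls. We study what further calls can achieve. Suppose that the honest updates in $\mathbb R^d$ have covariance at most $I$ and norm at most $2\sqrt d$, that a fraction $\rho\le 1/10$ of the device weight is corrupted, and that the number of devices is unrestricted. We consider deterministic rules in which, at each call, all devices apply the same continuous weight function to their updates.

One smoothed Weiszfeld step has error $O(\rho\sqrt d)$. For fixed $\varepsilon>0$ and large $d$, we prove that every such rule still has worst-case error $\Omega(\rho\sqrt d)$ after $(1/2-\varepsilon)d$ calls. With $(1+\varepsilon)d$ calls, a rule that remembers the earlier averages has error $O(\sqrt\rho)$. The lower bound is topological: it places all updates, honest and corrupted, in one level set of all the weight functions.

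## 1 Introduction

Secure aggregation lets a server learn a weighted average of model updates without seeing them individually. Pillutla, Kakade and Harchaoui [1] observed that this primitive can also compute robust aggregates. In their *iterative secure aggregates*, the server broadcasts the current average, each device computes a new weight for itself, and the averaging is repeated. Their RFA algorithm uses one to three such rounds, with the weights of a smoothed Weiszfeld iteration for the geometric median.

The geometric median is not the most accurate robust aggregate. When the honest updates have unit variance in every direction, corruption of a fraction $\rho$ can move it by order $\rho\sqrt d$ [2]. A server with access to the individual updates can achieve $O(\sqrt\rho)$ [3, 4]. One may therefore hope that better weights, or a few more rounds, would narrow the gap. For deterministic continuous weights, we show that they do not until the number of rounds is proportional to the dimension.

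**Contributions.** For honest updates of covariance at most $I$ and norm $O(\sqrt d)$, and corruption level $\rho\le1/10$, our findings can be summarized as follows.

> *Among deterministic rules with continuous weights, almost $d/2$ secure averages improve on one by at most a constant factor in the worst case. Slightly more than $d$ remove the dimension from the error.*

(a) *Lower bound.* Every such rule with at most $(1/2-\varepsilon)d$ rounds has worst-case error $\Omega(\varepsilon^3\rho\sqrt d)$. The bound allows exact arithmetic and unlimited computation. On the hard input, every round returns the plain weighted mean.

(b) *A level-set theorem.* We prove that any $(1/2-\varepsilon)d$ continuous functions on $\mathbb R^d$ are simultaneously constant on some input whose overall mean is zero and whose honest mean is far from zero. The proof combines Gromov's convex partitions, a fixed-point argument and a continuous selection lemma.

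(c) *Upper bound.* We give a deterministic rule with continuous, history-dependent weights that has error $O(\sqrt{\rho/\varepsilon})$ after $(1+\varepsilon)d$ rounds. This locates the transition up to a factor of about two.

The hard input, including its honest part, depends on the rule. The lower bound does not cover rules that use randomness independent of the input.

**Overview.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results, derives the lower bound from the level-set theorem, and analyzes the algorithm. Appendix A proves the level-set theorem.

## 2 Related Work

*Robust aggregation by reweighting* includes RFA [1] and centered clipping [5]. The $\rho\sqrt d$ bias of the geometric median was shown by Lai, Rao and Vempala [2]. Choudhary, Kolluri and Saxena [6] attack filters that are applied to blocks of coordinates. For a class of inputs, they also reduce finding a direction of near-maximal variance to dimension-free aggregation. These results treat particular estimators or give computational reductions. We know of no earlier unconditional lower bound on the number of rounds for arbitrary continuous weights.

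*High-dimensional robust estimation* attains error $O(\sqrt\rho)$ by spectral filtering [3, 4]. Randomized filters need only polylogarithmically many products with reweighted covariance matrices [7]. The statistical query bounds of [8] and the conditional hardness results of [9] for mean estimation concern the dependence on $\rho$ once the error is already dimension-free. Our algorithm combines the standard filter with the symmetric rank-one update, analyzed through a trace potential as in greedy quasi-Newton methods [10].

*Waist inequalities* originate with Gromov [11]; see Memarian [12] and Klartag [13] for detailed proofs. They show that a continuous map $\mathbb R^d\to\mathbb R^R$ has a level set within distance about $\sqrt R$ of a typical Gaussian point. We use Gromov's partition into nearly flat convex cells and the zero-counting argument in [13].

A waist inequality alone does not give our result. We need two distributions on the same level set, of very unequal masses, whose large means cancel exactly. No symmetry exchanges the two, so a Borsuk–Ulam argument does not directly supply them. Lemmas 8 and 10 address this point.

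## 3 Problem Setup: Aggregation by Weighted Averages

### 3.1 Corruption Model

Device $i\in[m]$ holds an update $w_i\in\mathbb R^d$ and a weight $\alpha_i>0$, with $\sum_i\alpha_i=1$. An unknown set $\mathcal C$ of devices is corrupted. As in [1], these devices hold arbitrary vectors but follow the aggregation protocol.

Let $\mu$ and $\Sigma$ be the mean and covariance of the honest updates under the normalized weights $(\alpha_i)_{i\notin\mathcal C}$. An input is *$\rho$-admissible* if
$$
\sum_{i\in\mathcal C}\alpha_i\le\rho,\qquad \Sigma\preceq I,\qquad \|w_i\|\le2\sqrt d\quad(i\notin\mathcal C).
$$
The norm bound says that the origin, which represents the current model, is already a reasonable starting point. Our lower bound is therefore not caused by a distant initialization.

### 3.2 Reweighting Rules

**Definition 1.** A *reweighting rule* with $R$ rounds is a deterministic procedure of the following form. In round $r$ it selects a function $\beta_r(\cdot\mid v^{(1)},\dots,v^{(r-1)}):\mathbb R^d\to[0,\infty)$ and receives
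$$
v^{(r)}=\frac{\sum_i\alpha_i\beta_r(w_i)\,w_i}{\sum_i\alpha_i\beta_r(w_i)},
$$
with $v^{(r)}=0$ if the denominator vanishes. Its output is any function of $v^{(1)},\dots,v^{(R)}$. The rule is *continuous* if each $\beta_r$ is continuous in $w$ for every fixed history.

No regularity in the history is required. The definition includes the iterative secure aggregates of [1] in which devices share a weight function. It is more permissive in allowing the whole history and an arbitrary output. The smoothed Weiszfeld algorithm is the continuous rule
$$
\beta_r(w)=1/\max\{\nu,\|w-v^{(r-1)}\|\}.
$$

The *error* of a rule is the supremum of $\|\text{output}-\mu\|$ over all $\rho$-admissible inputs, with any number of devices. Let $\mathrm{Err}(R)$ be the infimum of the error over continuous rules with $R$ rounds.

## 4 The Round Complexity of Robust Aggregation

**Theorem 2.** *Let $0<\varepsilon<1/2$, $0<\rho\le1/10$ and $d\ge900/\varepsilon^2$.*

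*(a) If $1\le R\le(1/2-\varepsilon)d$, then*
$$
\frac{\varepsilon^3}{2000}\,\rho\sqrt d\;\le\;\mathrm{Err}(R)\;\le\;5\rho\sqrt d .
$$
*The lower bound needs at most $d^2$ devices. The upper bound is attained by one smoothed Weiszfeld step from the origin with $\nu=2\sqrt d$.*

*(b) If $R\ge(1+\varepsilon)d$, then $\mathrm{Err}(R)\le15\sqrt{\rho/\varepsilon}$.*

The order $\sqrt\rho$ in (b) is optimal when $\rho\ge1/d$, by a standard example. Put weight $1-\rho$ at the origin and weight $\rho$ at $e_1/\sqrt\rho$. This input is admissible whether the second point is honest or corrupted, and the two honest means differ by $\sqrt\rho$.

### 4.1 The Lower Bound

Write $B(t)$ for the closed ball of radius $t$ about the origin in $\mathbb R^d$. The following result is proved in Appendix A.

**Theorem 3 (level-set theorem).** *Let $0<\varepsilon<1/2$, $0<\rho\le1/2$, $d\ge900/\varepsilon^2$ and $1\le R\le(1/2-\varepsilon)d$. Set $\delta=\varepsilon\rho/10$. For every continuous $b:\mathbb R^d\to\mathbb R^R$, there are $y\in\mathbb R^R$ and finitely supported probability measures $G,Q$ on $b^{-1}(y)\cap B(\frac{17}{16}\sqrt d)$ such that*
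$$
\operatorname{mean}(G)+\delta\operatorname{mean}(Q)=0,\qquad
\operatorname{Cov}(G)\preceq\gamma_dI,\qquad
\|\operatorname{mean}(G)\|\ge\frac{\varepsilon^3}{800}\,\rho\sqrt d .
$$
*Here $\gamma_d<1$ depends only on $d$.*

*Proof of Theorem 2(a).* Given a continuous rule, apply Theorem 3 to
$$
b(w)=\big(\beta_r(w\mid0,\dots,0)\big)_{r=1}^R .
$$
By Carathéodory's theorem, we may reduce $G$ to $d(d+3)/2+1$ of its atoms while keeping its first two moments. We may likewise reduce $Q$ to $d+1$ atoms while keeping its mean.

Create an honest device for each atom $x$ of $G$, with weight $G(x)/(1+\delta)$. Create a corrupted device for each atom $x$ of $Q$, with weight $\delta Q(x)/(1+\delta)$. This input is admissible, has at most $d^2$ devices, and satisfies $\sum_i\alpha_iw_i=0$.

Suppose the first $r-1$ answers are zero. Then $\beta_r(w_i)=y_r$ for every device, so $v^{(r)}=0$. By induction, all answers are zero. They are also zero on the input in which every device is honest and holds the origin. The rule has the same output on these two inputs, so its error is at least $\|\operatorname{mean}(G)\|/2$.

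For the upper bound, rescale the Weiszfeld weights to $\beta(w)=\min\{1,2\sqrt d/\|w\|\}$. Every honest device has $\beta(w_i)=1$, so
$$
\|v^{(1)}-\mu\|
=\frac{\big\|\sum_{i\in\mathcal C}\alpha_i\beta(w_i)(w_i-\mu)\big\|}{\sum_i\alpha_i\beta(w_i)}
\le\frac{4\rho\sqrt d}{1-\rho}\le5\rho\sqrt d.\qquad\blacksquare
$$

### 4.2 Dimension-Free Error in $(1+\varepsilon)d$ Rounds

The algorithm maintains a continuous filter $f$ with $0\le f\le f_0$, where
$$
f_0(w)=\min\{1,(3-\|w\|/\sqrt d)_+\}.
$$
Let $W(f)=\sum_i\alpha_if(w_i)$. Let $v(f)$ and $\Sigma(f)$ be the mean and covariance of all updates under the weights $\alpha_if(w_i)/W(f)$.

One call with weight $f$ returns $v=v(f)$. For a unit vector $u$, a further call with weight
$$
\beta(w)=f(w)\Big(1+\frac{\langle u,w-v\rangle}{12\sqrt d}\Big)\tag{1}
$$
returns $v+\Sigma(f)u/(12\sqrt d)$. Since $f$ vanishes outside $B(3\sqrt d)$, this weight lies between $f/2$ and $3f/2$.

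Recomputing the covariance after each filtering step would cost $d$ calls per step. We instead compute it once and then maintain an upper bound $M$.

**Algorithm 1: Filtering with a covariance upper bound.** Input: a threshold $\lambda\ge18$.

1. Set $f=f_0$ and $z=1$. Obtain $v=v(f)$ and $M=\Sigma(f)$ with $d+1$ calls.
2. While $\lambda_{\max}(M)>\lambda$, take a unit top eigenvector $u$ of $M$ and obtain $s=z\,\Sigma(f)u$ from (1).
   - *Filter.* If $\langle u,s\rangle\ge\lambda/2$, multiply $f(w)$ by $1-\langle u,w-v\rangle^2/(36d)$ and subtract $\langle u,s\rangle/(36d)$ from $z$. Refresh $v$ with one call.
   - *Tighten.* Otherwise, subtract $(Mu-s)(Mu-s)^\top/\langle u,Mu-s\rangle$ from $M$.
3. Return $v$.

**Proposition 4.** *On every $\rho$-admissible input with $\rho\le1/10$, Algorithm 1 makes at most $d+1+47d/\lambda$ calls and has error at most $2\sqrt{\rho\lambda}$. In every call, the normalized weight of device $i$ is at most $2\alpha_i$.*

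Taking $\lambda=50/\varepsilon$ proves Theorem 2(b). The last assertion is the bounded-weight privacy condition of [1].

*Proof.* The updates keep $z=W(f)/W(f_0)\le1$. We show that they also preserve
$$
M\succeq z\,\Sigma(f),\qquad
\sum_{i\notin\mathcal C}\alpha_i(1-f(w_i))\le\sum_{i\in\mathcal C}\alpha_i(1-f(w_i)).\tag{2}
$$
Both statements hold initially.

*Consequences of (2).* The surviving honest weight is at least $1-2\rho$. Hence $W(f)\ge0.8$ and $z\ge0.8$. This gives the claim about normalized weights.

For a mixture $A=(1-t)A_1+tA_2$ on the line, the variance decomposition gives
$$
|\operatorname{mean}A-\operatorname{mean}A_1|^2\le\frac t{1-t}\operatorname{Var}A .
$$
The filtered honest distribution is such a component of both the original honest distribution and the filtered distribution of all updates. In both cases $t/(1-t)\le\rho/(1-2\rho)$. Thus, for a unit vector $u$ and $\sigma^2=u^\top\Sigma(f)u$,
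$$
|\langle u,v-\mu\rangle|\le\sqrt{\frac{\rho}{1-2\rho}}\,(1+\sigma).\tag{3}
$$

*Filter steps.* Here $\sigma^2\ge\lambda/2\ge9$. The total weight removed, multiplied by $36d$, is $W(f)\sigma^2\ge0.8\sigma^2$. By (3), its honest part is at most
$$
1+\langle u,v-\mu\rangle^2\le1+(1+\sigma)^2/8\le\sigma^2/3 .
$$
This is less than half of the total, so the second invariant is preserved. The first is preserved because, for every vector $x$,
$$
W(f)\,x^\top\Sigma(f)x=\min_t\sum_i\alpha_if(w_i)(\langle x,w_i\rangle-t)^2
$$
cannot increase when $f$ decreases. Each filter step lowers $z$ by at least $\lambda/(72d)$. There are therefore at most $14.4d/\lambda$ of them, at two calls each.

*Tighten steps.* Let $D=M-z\Sigma(f)\succeq0$, so that $u^\top Du>\lambda/2$. The step replaces $D$ by $D-Duu^\top D/(u^\top Du)$, which is positive semidefinite by Cauchy–Schwarz. It lowers $\operatorname{tr}M$ by
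$$
\|Du\|^2/(u^\top Du)\ge u^\top Du>\lambda/2 .
$$
Initially $\operatorname{tr}M\le9d$. There are therefore at most $18d/\lambda$ such steps, at one call each.

*Termination.* At the end, $\Sigma(f)\preceq1.25\lambda I$. By (3),
$$
\|v-\mu\|\le\sqrt{1.25\rho}\,\big(1+\sqrt{1.25\lambda}\big)\le2\sqrt{\rho\lambda}.\qquad\blacksquare
$$

### 4.3 Extensions of the Lower Bound

Throughout this subsection, $\varepsilon,\rho,d$ are as in Theorem 2.

**Hard thresholds and equal device weights.** Implementations of secure averaging have finite precision. Any amount of rounding lets us dispense with both continuity and unequal $\alpha_i$.

**Corollary 5.** *Fix $\tau>0$, and suppose that the oracle reports zero whenever the exact average has norm at most $\tau$. Consider a rule with $R\le(1/2-\varepsilon)d$ rounds whose weight functions are Borel, locally bounded and independent of $m$. For all sufficiently large $m$, its error on admissible inputs with $\alpha_i=1/m$ is at least $\varepsilon^3\rho\sqrt d/2000$.*

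*Proof.* Write $\beta_r$ for the weight functions along the zero history. Let $\zeta$ be uniform in the unit ball, and fix $0<\eta<\min\{\tau,\sqrt{1-\gamma_d}\}$. The functions $b_r(x)=\mathbb E\beta_r(x+\eta\zeta)$ are continuous, so Theorem 3 applies to them.

Let $G',Q'$ be obtained from the resulting $G,Q$ by adding independent noise $\eta\zeta$. Then $G'$ is supported in $B(2\sqrt d)$, has the same mean as $G$, and has covariance strictly below $I$.

Draw $x$ from $(G+\delta Q)/(1+\delta)$ and put $w=x+\eta\zeta$. Since $b_r(x)=y_r$ and $\mathbb Ex=0$,
$$
\mathbb E\beta_r(w)=y_r,\qquad
\|\mathbb E[\beta_r(w)w]\|=\eta\,\|\mathbb E[\beta_r(w)\zeta]\|\le\eta y_r .
$$
Now sample $\lfloor\delta m/(1+\delta)\rfloor$ corrupted updates from $Q'$ and the remaining updates from $G'$. By the law of large numbers, the following hold with probability tending to one:

- The input is admissible, and $\|\mu\|\ge\varepsilon^3\rho\sqrt d/1000$.
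- If $y_r>0$, the $\beta_r$-weighted average has norm below $\tau$.
- If $y_r=0$, all the weights $\beta_r(w_i)$ vanish.

All answers are then zero, and we conclude as in Theorem 2(a). $\blacksquare$

**Stationary iterations.** The proof of Theorem 2(a) counts only the distinct weight functions along the zero history. An iteration with a fixed continuous weight $\beta(w\mid v^{(r-1)})$ and a fixed starting point has at most two of them. Its error is therefore $\Omega(\rho\sqrt d)$ after any number of rounds.

**Whole training runs.** Let device $i$ have the objective $\frac12\|w-w_i^\star\|^2$. Suppose that all devices participate and take the same schedule of exact local gradient steps. Each returned model is then the same known affine function of $w_i^\star$.

Thus $T$ training rounds, each using a continuous rule with $R$ calls, form one continuous rule with $TR$ calls on the vectors $w_i^\star$. If $TR\le(1/2-\varepsilon)d$, there are admissible local optima for which the final model is at distance at least $\varepsilon^3\rho\sqrt d/2000$ from the honest optimum. Static data poisoning suffices for this.

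## 5 Conclusion

In the model of Section 3, a single smoothed Weiszfeld step is optimal up to a constant among deterministic continuous rules with up to $(1/2-\varepsilon)d$ rounds. Dimension-free error becomes possible at $(1+\varepsilon)d$ rounds.

We have not determined what happens between $d/2$ and $d$. The factor two enters in Lemma 10, which needs the dimension of a level set, about $d-R$, to exceed the number $R$ of parameters indexing the level sets. The case of discontinuous weights with exact arithmetic also remains open.

## References

[1] K. Pillutla, S. M. Kakade, Z. Harchaoui. Robust aggregation for federated learning. arXiv:1912.13445.

[2] K. A. Lai, A. B. Rao, S. Vempala. Agnostic estimation of mean and covariance. FOCS, 2016.

[3] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, A. Stewart. Being robust (in high dimensions) can be practical. ICML, 2017.

[4] J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS, 2018.

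[5] S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.

[6] S. Choudhary, A. Kolluri, P. Saxena. Attacking Byzantine robust aggregation in high dimensions. arXiv:2312.14461.

[7] Y. Dong, S. B. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. NeurIPS, 2019.

[8] I. Diakonikolas, D. M. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[9] S. B. Hopkins, J. Li. How hard is robust mean estimation? COLT, 2019.

[10] A. Rodomanov, Y. Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. SIAM J. Optim., 2021.

[11] M. Gromov. Isoperimetry of waists and concentration of maps. Geom. Funct. Anal., 2003.

[12] Y. Memarian. On Gromov's waist of the sphere theorem. arXiv:0911.3972.

[13] B. Klartag. Convex geometry and waist inequalities. arXiv:1608.04121.

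[14] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.

[15] M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal., 1996.

[16] E. Subag. Following the ground states of full-RSB spherical spin glasses. Comm. Pure Appl. Math., 2021.

## Appendix A: Proof of the Level-Set Theorem

### A.1 Setup

The honest distribution will consist of the centroids of a convex partition, translated by a vector $p$. A Borsuk–Ulam argument puts these points in a common level set, and that level set is large. We then select a far point $q(y)$, continuously in $y$, from approximately the convex hull of each large level set. Finally we solve the equation $p=-\delta q(y)$ together with the Borsuk–Ulam equations.

Let $g$ be a standard Gaussian vector in $\mathbb R^d$, and let $X$ have the law of $g$ conditioned on $B(\sqrt d)$. By rotational symmetry, $\mathbb EX=0$ and $\operatorname{Cov}X=\gamma_dI$ with $\gamma_d<1$. We use three classical facts.

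- **Brascamp–Lieb [14].** A standard Gaussian conditioned on a convex body has covariance at most $I$.
- **Talagrand [15].** Every probability measure $\nu$ satisfies $W_2^2(\nu,N(0,I))\le2\,\mathrm{KL}(\nu\,\|\,N(0,I))$. Since $\mathbb P(\|g\|^2\le d)\ge1/2$, there is a coupling with $\mathbb E\|g-X\|^2\le2\log2<4$.
- **Minkowski.** The distance from the uniform centroid of a convex body in $\mathbb R^d$ to a supporting hyperplane is at least $1/(d+1)$ of the width in that direction.

Set
$$
\Delta=\varepsilon\sqrt d/8,\qquad L=\sqrt d+\Delta\le\tfrac{17}{16}\sqrt d,\qquad a=\sqrt{R+1}+2+\Delta .
$$
The hypotheses give $\sqrt R\le(1-\varepsilon)\sqrt{d/2}$ and $3\le\varepsilon\sqrt d/10$. Consequently,
$$
a+\Delta\le(1-\varepsilon)\sqrt{d/2}+0.35\,\varepsilon\sqrt d\le(1-\varepsilon/2)\sqrt{d/2},\qquad d/2\ge R+3.\tag{4}
$$
Fix a compact cube $U\subset\mathbb R^R$ containing $b(B(L))$.

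### A.2 Flat Convex Partitions

Index the nodes of a binary tree of depth $N$ by strings over $\{+,-\}$, and let $\mathcal T$ be its set of internal nodes. For each level $j<N$, fix a linear isometry $J_j$ from $\mathbb R^{R+1}$ onto a coordinate subspace of $\mathbb R^d$.

Each $\xi\in\Xi:=(S^R)^{\mathcal T}$ defines cells and centroids by $K_\emptyset=B(\sqrt d)$ and
$$
c_\omega=\mathbb E[X\mid X\in K_\omega],\qquad
K_{\omega\pm}=\{x\in K_\omega:\ \pm\langle J_{|\omega|}\xi_\omega,\,x-c_\omega\rangle\ge0\}.
$$
Every cut passes through an interior point, so every cell is a convex body. By induction and dominated convergence, each $c_\omega$ is continuous in $\xi$. The leaf cells $K_\ell$ partition the ball up to null sets.

**Lemma 6.** *One can choose $N$ and $(J_j)$ so that $\operatorname{tr}\operatorname{Cov}(X\mid X\in K_\ell)\le R+1$ for every $\xi$ and every leaf $\ell$.*

*Proof.* Put $n=R+1$ and $\kappa=e^{-d/2}/(d+1)$. On any cell $K$, the conditional density of $X$ is at least $e^{-d/2}$ times the uniform density. Apply this to the nonnegative function $\max_K\langle u,\cdot\rangle-\langle u,x\rangle$, where $u$ is a unit vector. Minkowski's bound shows that the centroid $c$ of the cell satisfies
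$$
\max_{x\in K}\langle u,x-c\rangle\ge\kappa\cdot\operatorname{width}_u(K).
$$

Suppose $K$ is cut with normal $u$ in a coordinate subspace $E$ of dimension $n$. Let $P_E$ be the orthogonal projection onto $E$. Shrink $P_EK$ by the factor $\kappa$ toward a point maximizing $\langle u,\cdot\rangle$. The resulting copy lies on the positive side of the cut. The same argument applies to the negative side. Hence each child's projection has volume at most $(1-\kappa^n)\operatorname{vol}_n(P_EK)$.

Other cuts cannot increase this volume. By repeating every coordinate subspace sufficiently often, we ensure that $\operatorname{vol}_n(P_EK_\ell)\le d^{-n}$ for all $E$, $\ell$ and $\xi$.

For independent copies $Y_0,\dots,Y_n$ of a bounded random vector $Y\in\mathbb R^n$, expanding the determinant gives
$$
\det\operatorname{Cov}Y=\frac{n!}{n+1}\,\mathbb E\operatorname{vol}_n\big(\operatorname{conv}\{Y_0,\dots,Y_n\}\big)^2 .
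$$
Thus every principal $n\times n$ minor of $C=\operatorname{Cov}(X\mid X\in K_\ell)$ is at most $n!\,d^{-2n}$. The sum of these minors is at most $d^{-n}$.

That sum is the $n$-th elementary symmetric polynomial in the eigenvalues of $C$. The $n$-th largest eigenvalue is therefore at most $1/d$. The first $R$ eigenvalues are at most $1$ by Brascamp–Lieb, so $\operatorname{tr}C\le R+1$. $\blacksquare$

Fix these $N$ and $(J_j)$. For $\xi\in\Xi$ and $p\in B(\Delta)$, let $G_{\xi,p}$ give mass $\mathbb P(X\in K_\ell)$ to $p+c_\ell$ for each leaf $\ell$.

**Claim 7.** *The measure $G_{\xi,p}$ has mean $p$ and covariance at most $\gamma_dI$. Its support $S$ lies in $B(L)$ and satisfies $\mathbb E\operatorname{dist}(g,S)^2\le a^2$.*

*Proof.* Let $c(X)$ be the centroid of the leaf cell containing $X$. It is a conditional expectation of $X$, which gives the claims about the mean, covariance and radius. Lemma 6 gives $\mathbb E\|X-c(X)\|^2\le R+1$. For the last claim, use Talagrand's coupling and the triangle inequality in $L^2$ on
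$$
g-(p+c(X))=(g-X)+(X-c(X))-p.\qquad\blacksquare
$$

### A.3 Equal Values at a Fixed Point

**Lemma 8.** *Let $\psi:U\to\operatorname{int}B(\Delta)$ be continuous. There are $\xi\in\Xi$, $p\in B(\Delta)$ and $y\in U$ such that*
$$
b(p+c_\ell(\xi))=y\ \text{ for every leaf }\ell,\qquad p=\psi(y).
$$

*Proof.* For a node $\omega$, let $\bar y_\omega(\xi,p)\in U$ be the unweighted average of $b(p+c_\ell)$ over the leaves below $\omega$. It suffices to find a zero of
$$
F_1(\xi,p)=\Big((\bar y_{\omega+}-\bar y_{\omega-})_{\omega\in\mathcal T},\ p-\psi(\bar y_\emptyset)\Big)\in(\mathbb R^R)^{\mathcal T}\times\mathbb R^d .
$$

The automorphism group $\Gamma$ of the rooted tree has order $2^{|\mathcal T|}$. It acts on arrays indexed by $\mathcal T$ as follows. The flip at $\omega$ negates the entry at $\omega$ and exchanges the entries of the two subtrees below it. We let $\Gamma$ act trivially on $\mathbb R^d$.

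The action on $\Xi$ is free. Indeed, a nontrivial automorphism fixes some node while exchanging its children, and so negates a unit vector. The flip at $\omega$ merely exchanges the cells below $\omega+$ with those below $\omega-$. Hence $F_1$ is equivariant.

Let $\Pi:\mathbb R^{R+1}\to\mathbb R^R$ delete the last coordinate. The map
$$
F_0(\xi,p)=\big((\Pi\xi_\omega)_{\omega\in\mathcal T},\ p\big)
$$
is also equivariant. It vanishes exactly when $p=0$ and each $\xi_\omega=\pm e_{R+1}$. These $2^{|\mathcal T|}$ zeros are nondegenerate. By freeness, they form one orbit.

Equivariant maps are sections of a vector bundle over the compact manifold with boundary $(\Xi/\Gamma)\times B(\Delta)$. Both the rank of the bundle and the dimension of the base equal $R|\mathcal T|+d$. The section $F_0$ has exactly one zero, and it is transverse. The homotopy $(1-t)F_0+tF_1$ has last component $p-t\psi(\bar y_\emptyset)$, so it has no zero with $\|p\|=\Delta$.

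Suppose $F_1$ had no zero. Perturb the homotopy slightly, keeping $F_0$ fixed, so that it is smooth and transverse to the zero section. Its zero set would be a compact one-dimensional manifold with exactly one boundary point. This is impossible. $\blacksquare$

### A.4 Continuous Selection of Far Points

**Lemma 9.** *Let $A(y)$, $y\in U$, be a Lipschitz family of symmetric $d\times d$ matrices, each with at least $R+1$ positive eigenvalues. There is a Lipschitz field of unit vectors $e(y)$ with $e(y)^\top A(y)e(y)>0$.*

*Proof.* The positive part $A_+(y)$ is Lipschitz, since it is the Frobenius projection of $A(y)$ onto the positive semidefinite cone. By compactness, its $(R+1)$-st largest eigenvalue is bounded away from zero. For $\zeta$ uniform in the unit ball, it follows that
$$
\mathbb P(\|A_+(y)\zeta\|\le t)=O(t^{R+1})
$$
uniformly in $y$.

Take a $t$-net of $U$ with $O(t^{-R})$ points. If $A_+(y)\zeta=0$ for some $y$, then $\|A_+(y')\zeta\|=O(t)$ at some net point $y'$. This event has probability $O(t)$. Letting $t\to0$, we find a vector $\zeta$ for which $A_+(y)\zeta$ never vanishes. Take $e(y)=A_+(y)\zeta/\|A_+(y)\zeta\|$. $\blacksquare$

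The next proof uses a Hessian-guided walk of the kind used by Subag [16]. Lemma 9 lets us run it for all $y$ at once.

**Lemma 10.** *Let $Z_1,\dots,Z_k\subset B(L)$ be nonempty compact sets with $\mathbb E\operatorname{dist}(g,Z_j)^2\le a^2$. Let $\pi_1,\dots,\pi_k:U\to[0,1]$ be Lipschitz functions summing to one. There is a continuous $q:U\to\mathbb R^d$ such that, for every $y$,*
$$
q(y)\in\sum_j\pi_j(y)\operatorname{conv}Z_j,\qquad\|q(y)\|\ge\varepsilon\Delta/10 .
$$

*Proof.* The function
$$
\varphi_j(x)=\max_{z\in Z_j}\big(\langle x,z\rangle-\|z\|^2/2\big)
$$
is convex and Lipschitz. Almost everywhere, its gradient is the point $z_j(x)\in Z_j$ nearest to $x$. Define
$$
\Phi_y(\theta)=\sum_j\pi_j(y)\,\mathbb E\varphi_j(\theta+g).
$$
This function is smooth and convex in $\theta$. Its derivatives of orders one to three are bounded uniformly in $y$ and $\theta$. Moreover,
$$
\nabla\Phi_y(\theta)=\sum_j\pi_j(y)\,\mathbb Ez_j(\theta+g)\in\sum_j\pi_j(y)\operatorname{conv}Z_j.\tag{5}
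$$

*Curvature.* Gaussian integration by parts gives
$$
I-\nabla^2\Phi_y(\theta)=\sum_j\pi_j(y)\,\mathbb E\big[(\theta+g-z_j(\theta+g))\,g^\top\big].
$$
The coordinates of $g$ are orthonormal in $L^2$. By Bessel's inequality, the $j$-th expectation has Frobenius norm at most
$$
\big(\mathbb E\operatorname{dist}(\theta+g,Z_j)^2\big)^{1/2}\le a+\|\theta\|.
$$
For $\|\theta\|\le\Delta$, inequality (4) now gives
$$
\|I-\nabla^2\Phi_y(\theta)\|_F^2\le(1-\varepsilon/2)^2\,d/2 .
$$
At most $d/2$ eigenvalues of the Hessian can therefore be at most $\varepsilon/2$. At least $d/2\ge R+3$ of them exceed $\varepsilon/2$.

*The walk.* Take a large integer $T$, set $h=\Delta/(2\sqrt T)$, and start from $\theta_0(y)=0$. Given a Lipschitz map $\theta_t:U\to B(\Delta)$, put
$$
q_t=\nabla\Phi_y(\theta_t),\qquad H_t=\nabla^2\Phi_y(\theta_t),\qquad
A_t=H_t-\frac\varepsilon2I-h^{-4}\big(\theta_t\theta_t^\top+q_tq_t^\top\big).
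$$
These are Lipschitz functions of $y$. The last term has rank at most two, so $A_t$ has at least $R+1$ positive eigenvalues.

Lemma 9 gives a Lipschitz unit field $e_t$ with $e_t^\top A_te_t>0$. Since $H_t$ is bounded, this implies
$$
e_t^\top H_te_t>\varepsilon/2,\qquad|\langle\theta_t,e_t\rangle|+|\langle q_t,e_t\rangle|=O(h^2).
$$
Here and below, the implied constants do not depend on $h$, $t$ or $y$. Set $\theta_{t+1}=\theta_t+he_t$. Taylor's theorem gives
$$
\|\theta_{t+1}\|^2=\|\theta_t\|^2+h^2+O(h^3),\qquad
\Phi_y(\theta_{t+1})\ge\Phi_y(\theta_t)+\varepsilon h^2/4-O(h^3).
$$
For large $T$, the walk thus stays in $B(\Delta)$ for all $T$ steps. At the end,
$$
\|\theta_T\|^2=\Delta^2/4+O(h),\qquad\Phi_y(\theta_T)-\Phi_y(0)\ge\varepsilon\Delta^2/16-O(h).
$$
By convexity, $\langle q_T,\theta_T\rangle\ge\Phi_y(\theta_T)-\Phi_y(0)$. Hence $\|q_T\|\ge\varepsilon\Delta/8-O(h)$. For large $T$, the map $q=q_T$ has the required norm, and (5) gives the required inclusion. $\blacksquare$

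### A.5 Proof of Theorem 3

Let $\mathcal Y\subset U$ be the set of values $y$ for which some $(\xi,p)\in\Xi\times B(\Delta)$ has $b(p+c_\ell(\xi))=y$ at every leaf. This set is compact. It is nonempty by Lemma 8 with $\psi=0$.

Put $Z(y)=b^{-1}(y)\cap B(L)$. By Claim 7, $\mathbb E\operatorname{dist}(g,Z(y))^2\le a^2$ for every $y\in\mathcal Y$.

Fix $\eta>0$ and an $\eta$-net $y_1,\dots,y_k\in\mathcal Y$ of $\mathcal Y$. Define a partition of unity on $U$ by
$$
\pi_j(y)\ \propto\ \big(\operatorname{dist}(y,\mathcal Y)+2\eta-\|y-y_j\|\big)_+ .
$$
The normalizing sum is at least $\eta$, so each $\pi_j$ is Lipschitz. If $y\in\mathcal Y$ and $\pi_j(y)>0$, then $\|y-y_j\|<2\eta$.

Apply Lemma 10 to the sets $Z(y_j)$, and let $\psi=-\delta q$. Since $\|\psi\|\le\delta L\le\varepsilon\sqrt d/10<\Delta$, Lemma 8 applies. It gives $(\xi,p,y)$ with $y\in\mathcal Y$ and the following properties:

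1. $b(p+c_\ell(\xi))=y$ for every leaf $\ell$.
2. $\|p\|\ge\delta\varepsilon\Delta/10=\varepsilon^3\rho\sqrt d/800$.
3. $-p/\delta$ is a convex combination of points $x\in B(L)$ with $\|b(x)-y\|<2\eta$.

By Carathéodory's theorem, $d+1$ points suffice in the third property.

Now let $\eta\to0$. The tree does not depend on $\eta$. We may therefore pass to a subsequence along which $\xi$, $p$, $y$, the $d+1$ points and their coefficients all converge. The first two properties persist by continuity. In the limit, $-p/\delta$ is the mean of a finitely supported probability measure $Q$ on $Z(y)$.

Take $G=G_{\xi,p}$. It is supported on $Z(y)$ by the first property. By Claim 7, it has mean $p$ and covariance at most $\gamma_dI$. This proves the theorem. $\blacksquare$
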